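# Minimizing Total Busy Time with Two Items per Bin: Hardness of Approximation and a Randomized $(23/18+\varepsilon)$-Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs with fixed intervals and sizes in $(1/3,1]$ are to be placed on machines of capacity $1$ so as to minimize the total busy time. A machine then holds at most two jobs at a time. Chen gave a $3/2$-approximation for this problem, and an approximation scheme when the number of distinct sizes is constant. We ask whether the sizes make the problem harder to approximate than busy time with parallelism two, and show that they do. Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time approximation scheme, even if all sizes are arbitrarily close to $1/2$. The same instances exclude an asymptotic scheme for minimizing the number of machines. We also improve the upper bound: for every fixed $\varepsilon>0$, a randomized polynomial-time algorithm returns a schedule of expected cost at most $23/18+\varepsilon$ times the optimum. The constant $23/18<1.278$ is below the integrality gaps of the pair relaxation and of the configuration LP. For laminar instances with sizes in $(1/3,1]$, the algorithm is a randomized approximation scheme.

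**Keywords:** Approximation algorithms, Hardness of approximation, Busy time, Temporal bin packing, Linear programming

## 1 Introduction

In temporal bin packing, job $J_j$ occupies a share $q_j$ of one machine during a fixed interval $I_j=[s_j,c_j)$. The jobs running on a machine at any moment must have total size at most $1$. Machines are unlimited in number, and each is paid for while it runs at least one job. The goal is to minimize this *total busy time*.

If all sizes exceed $1/3$, no three jobs fit together. If they are also at most $1/2$, any two jobs fit, and we obtain busy time scheduling with parallelism $g=2$. Chen [4] gave a $3/2$-approximation for $g=2$ and observed that it works unchanged for all sizes in $(1/3,1]$: the sizes only remove some pairs from the formulation. The case $g=2$ has since received a polynomial-time approximation scheme (PTAS) [5].

Do the sizes matter for approximability? One might expect not, since whether two jobs fit is decided by a single comparison, and linear grouping usually handles such conditions. We show that they do matter. Two comparisons of sizes and two comparisons of endpoints can form a cycle of inequalities, and such cycles are rigid enough to encode 3-dimensional matching. The obstruction disappears when all other jobs of a machine are paired with one central job. Our algorithm treats these *stars* almost without loss and combines them with a partial rounding of general machines.

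### 1.1 Applications

**Cloud computing.** The model describes virtual machines with known lifetimes, each needing more than a third of a host, when the cost is the time for which hosts are switched on. Muir *et al.* [12] study the case in which any two requests fit. The general case arises once some requests need more than half of a host.

### 1.2 Related Work

**Few sizes.** The case $g=2$ is NP-hard [15], and its pair formulation is due to Muir *et al.* [12]. Its linear relaxation and the configuration LP have integrality gap at least $4/3$ [4]. The PTAS of [5, Corollary 3.8] covers a constant number of sizes bounded below by a constant. For $g=2$, nearly all processing time can be paired when the load is high [2, 11].

**Arbitrary sizes.** Khandekar *et al.* [9] gave a $5$-approximation, and Ren and Tang [13] a $4$-approximation. The hardness of approximation noted in [9] comes from subset sum and needs many simultaneous jobs on a machine. Kar, Khan and Wiese [8] excluded an asymptotic PTAS for minimizing the number of machines, using up to four simultaneous jobs. Like them, we start from 3-dimensional matching and tie sizes to endpoints. For sizes in $(1/3,1]$, we know of no earlier ratio below $3/2$ and no result excluding a PTAS.

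**Techniques.** The nested grids and the idea of clearing the surroundings of endpoints come from [5]. We also use linear grouping [7] and the rounding of Kleinberg and Tardos [10], stopped early as in Bansal *et al.* [1]. Overloads are removed by a left-to-right scan, as in [3].

### 1.3 Our Contributions

All results concern sizes in $(1/3,1]$.

- For every fixed $\delta>0$, it is NP-hard to approximate the total busy time within $1+1/20000$, even if all sizes are within $\delta$ of $1/2$ (Theorem 3.3). Thus the bound on the number of sizes in [5] cannot be dropped unless $\mathrm P=\mathrm{NP}$.
- The same factor is a lower bound on the asymptotic ratio for the number of machines (Corollary 3.4). This brings the result of [8], with a smaller constant, down to two simultaneous jobs.
- For every fixed $\varepsilon>0$, we give a randomized polynomial-time algorithm of expected cost at most $(23/18+\varepsilon)\mathrm{OPT}$ (Theorem 5.5). On laminar instances it achieves expected cost $(1+\varepsilon)\mathrm{OPT}$ (Corollary 5.6).

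### 1.4 Organization

Section 2 collects the tools. Section 3 proves the lower bounds. Section 4 describes well-structured near-optimal solutions, and Section 5 gives the algorithm. Section 6 lists open questions.

## 2 Notation and Preliminaries

There are $n$ jobs, and all data are rational. For a set $A$ of jobs, $\mathit{len}(A)$ is the sum of their lengths and $\mathit{span}(A)$ is the length of their union. The total length of all jobs is $L$.

> **Busy time with two items per bin**
> **Input:** Jobs $J_j$ with intervals $I_j=[s_j,c_j)$ and sizes $q_j\in(1/3,1]$.
> **Output:** A *valid* schedule: a partition into machines, each running total size at most $1$ at all times.
> **Objective:** Minimize the sum of the spans of the machines.

A job is *small* if $q_j\le1/2$ and *large* otherwise. Let $\mathrm{OPT}$ be the optimal cost and $S^*=L-\mathrm{OPT}$ the optimal savings. Since a machine runs at most two jobs at a time,
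$$L\le2\,\mathrm{OPT}\qquad\text{and}\qquad S^*\le\mathrm{OPT}.\tag{1}$$

**Definition 1.** An *edge* is a pair $e=\{J_a,J_b\}$ of intersecting jobs with $q_a+q_b\le1$. Its weight is $w(e)=|I_a\cap I_b|$. Two distinct edges *conflict* if they share a job and their three jobs run at a common time. An edge set without conflicts is *compatible*, and the neighbours of a job in it are its *partners*.

The partners of a job are pairwise disjoint, because three pairwise intersecting intervals share a point.

**Lemma 2.1** ([12]; [4, Lemma 3.1, Corollary 4.6, Theorem 5.1]). *The maximum weight of a compatible set is $S^*$. If $F$ is compatible, then using one machine for each connected component of $F$, isolated jobs included, is valid and costs $L-w(F)$. Each component is a caterpillar: a tree whose vertices of degree at least two lie on one path, the spine.*

The next lemma is known in substance [2, 11]. We prove the form that we need.

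**Lemma 2.2** (Pooling). *Let $k\ge4$ be a fixed integer. Any set $R$ of small jobs can be scheduled in polynomial time at cost at most $\left(\frac12+\frac1{2k}\right)\mathit{len}(R)+9k^3\mathit{span}(R)$.*

*Proof.* A job has *scale* $i$ if $2^i\le|I_j|<2^{i+1}$, and its *type* is then $(i,\lfloor ks_j/2^i\rfloor,\lfloor kc_j/2^i\rfloor)$. While two jobs have the same type, give them a machine of their own. Its cost is at most $\frac12+\frac1{2k}$ times their total length.

Afterwards, at most $(2k+1)^2$ jobs of one scale contain any point. Colour each scale with $(2k+1)^2$ colours so that jobs of equal scale and colour are disjoint. Group the jobs by colour and by scale modulo $k+3$. There are at most $18k^3$ groups.

Fix a group. Give a separate machine to every job that meets a longer job of the group without being contained in it. Such a job contains an endpoint of the longer one. The shorter jobs of the group containing a given endpoint of a job of scale $i$ have distinct scales at most $i-k-3$, so their total length is below $2^{i-k-1}$. Hence the separated jobs make up at most a $1/k$ fraction of the length of the group.

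Any two remaining jobs of the group are nested or disjoint. Put each job of odd nesting depth on a machine with its children, counting outermost jobs as depth $1$. When $N$ of these jobs run, $\lceil N/2\rceil$ machines are busy. The group therefore costs at most $\frac12+\frac1{2k}$ times its length, plus $\mathit{span}(R)/2$. ∎

## 3 Hardness of Approximation

We use the following result of Chlebík and Chlebíková [6], with the constants quoted in [8, Theorem 1] weakened slightly. Let three disjoint sets of $p$ elements and $2p$ triples be given. Each triple has one element from each set, and each element lies in exactly two triples. Let $\nu$ be the largest number of pairwise disjoint triples. Then *it is NP-hard to distinguish $\nu\ge0.979p$ from $\nu\le0.97p$*.

Number the triples $\tau=1,\dots,2p$, and let $e_i(\tau)\in\{1,\dots,p\}$ be the element of $\tau$ in the $i$-th set. Fix a rational $\delta\in(0,1/6)$ and put
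$$\gamma=\lceil0.979p\rceil,\qquad m=4p-\gamma,\qquad\eta=\frac1{400p}.$$

A large job of *rank* $r$ has size $\frac12+\frac{r\delta}{4p+3}$, and a small job of rank $r$ has size $\frac12-\frac{r\delta}{4p+3}$. A large job thus fits with a small job exactly when its rank is at most that of the small job.

The instance consists of the following jobs, for all $\tau$ and all $e\in\{1,\dots,p\}$. Every interval is intersected with $[0,19)$.

| Job | Kind | Interval | Rank |
|---|---|---|---|
| $A_i^\tau$, $1\le i\le3$ | large | $[6i-5+\tau\eta,\ 6i-\tau\eta)$ | $\tau+1$ |
| $U_i^\tau$, $0\le i\le3$ | large | $[6i-\tau\eta,\ 6i+1+\tau\eta)$ | $4p+2-\tau$ |
| $u_i^\tau$, $0\le i\le3$ | small | $[6i-1+\tau\eta,\ 6i+2-\tau\eta)$ | $4p+2-\tau$ |
| $a_i^\tau$, $1\le i\le3$ | small | $[6i-4-\tau\eta,\ 6i-3+e_i(\tau)\eta)$ | $\tau+1$ |
| $\bar a_i^\tau$, $1\le i\le3$ | small | $[6i-2+e_i(\tau)\eta,\ 6i-1+\tau\eta)$ | $\tau+1$ |
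| token $(i,e)$, $1\le i\le3$ | small | $[6i-3+e\eta,\ 6i-2+e\eta)$ | $4p+2$ |
| blank $(i,e)$, $1\le i\le3$ | small | $[6i-3+e\eta,\ 6i-2+e\eta)$ | $1$ |
| $2p-\gamma$ large fillers | large | $[0,19)$ | $1$ |
| $2p-\gamma$ small fillers | small | $[0,19)$ | $4p+2$ |

The jobs $U_0^\tau,A_1^\tau,U_1^\tau,\dots,A_3^\tau,U_3^\tau$ partition $[0,19)$ and form the *upper row* of $\tau$. The jobs $u_i^\tau,a_i^\tau,\bar a_i^\tau$, completed by a token or blank $(i,e_i(\tau))$ for each $i$, also partition $[0,19)$ and form a *lower row* of $\tau$.

The *cores* are the intervals $[h+0.005,h+0.995)$ for $h=0,\dots,18$. Every job contains or avoids each core. Each core lies in exactly $m$ large and $m$ small jobs. A machine is *balanced* if in each core it runs either nothing or one large and one small job.

**Lemma 3.1.** *Suppose a balanced machine of a valid schedule contains $A_1^\tau$ and no filler. Then it contains the three tokens $(i,e_i(\tau))$.*

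*Proof.* Balance in cores $1,\dots,5$ forces jobs of the forms $u_0,a_1,\bar a_1,u_1$, and a token or blank. These force jobs of the forms $U_0,U_1,A_2$ in cores $0,6,7$. Continuing in this way, every position of an upper and a lower row is filled, possibly with different superscripts.

Fix $i\in\{1,2,3\}$, and let the machine contain $A_i^\theta$, $a_i^\alpha$, $u_{i-1}^\beta$ and $U_{i-1}^\sigma$. Then:

- $\theta\le\alpha$, because $A_i^\theta$ fits with $a_i^\alpha$;
- $\alpha\le\beta$, because otherwise $u_{i-1}^\beta$, $a_i^\alpha$ and $A_i^\theta$ would run together;
- $\beta\le\sigma$, because $U_{i-1}^\sigma$ fits with $u_{i-1}^\beta$;
- $\sigma\le\theta$, because the large jobs $U_{i-1}^\sigma$ and $A_i^\theta$ are disjoint.

So the four superscripts are equal. The same inequalities hold, for the same reasons, with $\bar a_i,u_i,U_i$ in place of $a_i,u_{i-1},U_{i-1}$. Hence all superscripts on the machine equal $\tau$.

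The job $(i,e)$ between $a_i^\tau$ and $\bar a_i^\tau$ is disjoint from both, so $e_i(\tau)\le e\le e_i(\tau)$. It is a token, because a blank does not fit with $A_i^\tau$. ∎

**Lemma 3.2.** *If $\nu\ge\gamma$, some valid schedule uses $m$ machines and costs $19m$. In all cases, $\mathrm{OPT}\ge19m+0.33(\gamma-\nu)$.*

*Proof.* Choose $\gamma$ disjoint triples. Distribute the token and the blank of each element between its two triples so that the chosen triples receive only tokens. For a chosen triple, put both rows on one machine. For any other triple, put the upper row with a small filler and the lower row with a large filler. The ranks show that these $m$ machines are valid. Each costs $19$.

Now take any valid schedule. The $2p$ jobs $A_1^\tau$ lie on distinct machines, none of which has a large filler. At least $\gamma$ of these machines have no small filler either. By Lemma 3.1, the balanced ones among them give pairwise disjoint triples. So at least $\gamma-\nu$ machines are not balanced.

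In core $h$, let $x_h$, $y_h$ and $z_h$ count the machines that run a large job alone, a small job alone, and two small jobs. Large and small jobs are equally numerous there, so $x_h=y_h+2z_h$. Hence
$$\gamma-\nu\le\sum_h(x_h+y_h+z_h)\le3\sum_h(y_h+z_h).$$
The large jobs have total length $19m$ and never overlap on a machine. The cost is therefore at least $19m+0.99\sum_h(y_h+z_h)$. ∎

**Theorem 3.3.** *For every fixed $\delta>0$, it is NP-hard to approximate busy time with two items per bin within $1+1/20000$, even if all sizes lie in $(\frac12-\delta,\frac12+\delta)$.*

*Proof.* If $\nu\ge0.979p$, then $\mathrm{OPT}\le19m$. If $\nu\le0.97p$, then $\gamma-\nu\ge0.009p$. Since $m\le3.021p$, Lemma 3.2 gives
$$\frac{\mathrm{OPT}}{19m}\ge1+\frac{0.33\cdot0.009}{19\cdot3.021}>1+\frac1{19500}.\qquad∎$$

**Corollary 3.4.** *Fix $\delta>0$ and a constant $c$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm for sizes in $(\frac12-\delta,\frac12+\delta)$ always uses at most $(1+1/20000)m^*+c$ machines, where $m^*$ is the minimum number.*

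*Proof.* A machine costs at most $19$. So $m^*\le m$ in the first case above, and $m^*>(1+1/19500)m$ in the second. Such an algorithm would distinguish the cases for all large $p$, and bounded $p$ can be handled by enumeration. ∎

## 4 The Structure of Near-Optimal Solutions

Fix an integer $k\ge4$ and put $B=k^{2k}$. By (1), we can afford to lose savings of order $L/k$. We show that three kinds of edges then suffice:

- edges within a set of jobs of bounded load;
- edges within a large set of nearby jobs of comparable length;
- edges from a long job to a short job inside one of a prescribed set of windows.

### 4.1 Clusters and exits

**Lemma 4.1** ([5, Sections 3.1–3.2]). *In polynomial time one can drop jobs of total length at most $3L/k$ and choose nested grids with the following properties. Each cell above the lowest level consists of $B$ equal subcells. Each remaining job $J_j$ lies in such a cell $v_j$, its home, with $|I_j|\ge k|v_j|/B$.*

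*Proof.* For $r\in\{0,\dots,k-1\}$, consider the widths $\omega_\ell=k^{2r}B^\ell$, $\ell\in\mathbb Z$. The ranges $[\omega_\ell/k,k\omega_\ell)$, over all $r$ and $\ell$, are disjoint. So for some $r$, the jobs with lengths in its ranges have total length at most $L/k$. Drop them. Every other job has a level $\ell$ with $k\omega_{\ell-1}\le|I_j|<\omega_\ell/k$.

Start one level below the lowest job. Obtain the grid of width $\omega_\ell$ by keeping every $B$-th point of the previous grid. A job of level $\ell$ has at most $2B/k$ points of the previous grid in its interior. So one of the $B$ offsets cuts at most a $2/k$ fraction of these jobs, by length. Drop the cut jobs. ∎

Dropped jobs get machines of their own. From now on "job" means a remaining job, while $L$ and $S^*$ refer to the original instance.

The *hull* $\hat I_j$ is the union of the subcells of $v_j$ that meet $I_j$. Thus
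$$|\hat I_j\setminus I_j|\le2|I_j|/k\qquad\text{and}\qquad\sum_j|\hat I_j|\le2L.\tag{2}$$
Job $J_j$ *covers* a cell $v$ if $v\subsetneq v_j$ and $v\subseteq\hat I_j$. A cell $v\subsetneq v_j$ is covered as soon as it meets $\hat I_j$. The *depth* $d(v)$ is the number of jobs covering $v$, and we write $d_j=d(v_j)$.

**Lemma 4.2.** *If $v\subseteq u$, then $d(v)\ge d(u)$. For every integer $r\ge1$, fewer than $r$ jobs $J_j$ cover $v$ and satisfy $\lfloor d_j/r\rfloor=\lfloor d(v)/r\rfloor$.*

*Proof.* For $v\subseteq u$, the difference $d(v)-d(u)$ counts the jobs that cover $v$ and have their home inside $u$, possibly equal to $u$. For the second claim, take $u$ to be the largest home of the jobs in question. ∎

The remaining definitions depend on a parameter $Q$:
$$\Gamma=128k^6B^4,\qquad Q\in\{1,\Gamma,\dots,\Gamma^{k-1}\},\qquad M=128k^5BQ,\qquad P=kB^2M.$$
Note that $Q$ divides $P$ and that $BP=\Gamma Q$.

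**Definition 2.** A job is *light* if its home is the home of at most $Q$ jobs. If its home is the home of more than $BP$ jobs, both the job and the cell are *heavy*. A *layer* is the set of light jobs with a given value of $\lfloor d_j/Q\rfloor$. A *cluster* is a layer or the set of jobs with a given heavy home.

**Definition 3.** The *epoch* of a cell $v$ is $\lfloor d(v)/P\rfloor$, and the epoch of a job is that of its home. An *exit* is a cell $X$ whose epoch exceeds that of its parent cell. The *family* of $X$ consists of the jobs that cover $X$ and have the epoch of the parent cell.

Clusters are pairwise disjoint, and all jobs of a cluster have the same epoch.

**Lemma 4.3.**

(a) *Every point lies in the hulls of fewer than $2Q$ jobs of any one layer.*

(b) *The lengths of the heavy cells sum to at most $L/(kP)$. There are at most $Bn$ exits, and their lengths sum to at most $2L/P$.*

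(c) *The exits whose families contain a given job are pairwise disjoint.*

(d) *If $\{J_a,J_b\}$ is an edge and $J_a$ has a smaller epoch than $J_b$, then exactly one exit $X\supseteq I_b$ has $J_a$ in its family.*

*Proof.* (a) Let $v$ be the smallest home of these jobs. At most $Q$ of them have home $v$. The others cover $v$, and Lemma 4.2 applies with $r=Q$.

(b) The jobs with a heavy home $v$ have total length at least $BP\cdot k|v|/B=kP|v|$. Depth increases only when passing from a home to one of its subcells, which bounds the number of exits. Nested exits have distinct positive epochs, so a point lying in $r$ exits lies in at least $rP$ hulls. Integrate and use (2).

(c) If $X'\subsetneq X$ are exits, the parent of $X'$ has a larger epoch than the parent of $X$. So their families are disjoint.

(d) The homes intersect, so $v_b\subsetneq v_a$ by Lemma 4.2. Take the largest cell $X$ with $v_b\subseteq X\subsetneq v_a$ whose epoch exceeds that of $J_a$. Uniqueness follows from (c). ∎

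An edge as in (d) is *external*, with *upper job* $J_a$, *lower job* $J_b$ and exit $X$. An edge within a cluster is *internal*.

**Lemma 4.4** (Structure). *For some value of $Q$, there is a compatible set $F$ with $w(F)\ge S^*-11L/k$ in which every edge is internal or external. Moreover, for every external edge with upper job $J_a$ and exit $X$, we have $X\subseteq I_a$, and no job joined to $J_a$ by an internal edge meets $X$.*

*Proof.* Start with a compatible set of weight $S^*$. Deleting the edges at dropped jobs loses at most $3L/k$.

*Step 1: choosing $Q$.* Delete the edges at jobs that are neither light nor heavy. Also delete each edge whose two depths agree under $\lfloor\cdot/(\Gamma Q)\rfloor$ but not under $\lfloor\cdot/Q\rfloor$. A job is neither light nor heavy for at most one value of $Q$, and an edge satisfies the second condition for at most one value. So for some $Q$ the loss is at most $2L/k$. Since $P$ divides $\Gamma Q$, every remaining edge between light jobs of equal epoch is internal.

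*Step 2: edges within an epoch.* A remaining edge that is neither internal nor external joins jobs $J_a,J_b$ of equal epoch with $v_b\subsetneq v_a$, where one of the two homes is heavy. Delete all such edges.

To bound the loss, fix a heavy cell $v$. If $v_b=v$, then $J_a$ covers $v$. By Lemma 4.2 there are fewer than $P$ possible jobs $J_a$, and each contributes weight at most $|v|$. If $v_a=v$, let $u$ be the subcell of $v$ containing $v_b$. It has the epoch of $v$, so fewer than $P$ possible jobs $J_a$ cover it, and each contributes at most $|u|$ there. The loss is thus at most $2P|v|$ for each heavy cell $v$, and at most $2L/k$ in total.

*Step 3: endpoints.* Consider a pair $(J_a,X)$ that violates the last condition of the lemma. Delete its external edges, which weigh at most $|X|$.

If $X\not\subseteq I_a$, an endpoint of $J_a$ lies in the interior of $X$, and $|X|\le|I_a|/k$. By Lemma 4.3(c), these pairs cost at most $2L/k$.

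Otherwise, an internal partner $J_{a'}$ meets $X$. It does not contain $X$, since that would create a conflict. So one of its endpoints lies in the interior of $X$. Its epoch is that of $J_a$, whence $X\subsetneq v_{a'}$ and $|X|\le|I_{a'}|/k$. This endpoint determines $J_a$, because the partners of $J_{a'}$ are disjoint, and it then determines $X$. These pairs also cost at most $2L/k$. ∎

In this set $F$, the lower job of an external edge is contained in its partner. It therefore has no other edge.

### 4.2 From caterpillars to stars

By Lemma 2.2, a small job set aside for pooling is worth about half its length in savings, provided that the load is high. With this credit, stars retain two thirds of the savings on average.

**Lemma 4.5** (Three star forests). *Let $G$ be compatible, and let $S$ be the set of small jobs incident with $G$. There is a partition $S=S_1\cup S_2\cup S_3$ such that the set $G_i$ of edges of $G$ between $S_i$ and large jobs is a forest of stars for each $i$, and*
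$$\sum_{i=1}^3\Bigl(w(G_i)+\tfrac12\mathit{len}(S\setminus S_i)\Bigr)\ge2w(G).$$

*Proof.* Let $S_1$ consist of the jobs of $S$ with at most one large partner. The other jobs of $S$ lie on spines. Assign them alternately to $S_2$ and $S_3$ along each spine. Two of them with a common large partner are consecutive in this order. Hence small jobs have degree at most one in $G_1$, and large jobs have degree at most one in $G_2$ and in $G_3$. All three are forests of stars.

Let $w_1$ be the weight of the edges of $G$ with one small job, and $w_2$ the weight of those with two. The sum in the statement equals $w_1+\mathit{len}(S)$, and $\mathit{len}(S)\ge w_1+2w_2$ by compatibility. ∎

## 5 A $(23/18+\varepsilon)$-Approximation Algorithm

### 5.1 The linear program

**Containers.** The family of an exit $X$ has *window* $X$. A *hull family* is a maximal set of heavy jobs with the same home and the same hull, and its window is that hull. In both cases the window lies in the hull of every member.

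Sort each family by non-decreasing size and cut it into consecutive classes of $M$ jobs; the last class may be smaller. A *container* $\kappa$ is such a class $A_\kappa$, together with the window $W_\kappa$ of its family. We speak of exit containers and hull containers.

A heavy cell has at most $B^2$ hull families. So Lemma 4.3(b) gives
$$\sum_{\text{families }\Phi}M|W_\Phi|\le M\Bigl(\frac{2L}P+\frac{B^2L}{kP}\Bigr)\le\frac Lk.\tag{3}$$
By Lemma 4.3(c) and (2), $\sum_\Phi|\Phi||W_\Phi|\le4L$. Since $\Phi$ has at most $|\Phi|/M+1$ classes,
$$\sum_\kappa M|W_\kappa|\le5L.\tag{4}$$

**Pieces and roles.** A *piece* $\pi$ is a set of jobs of one cluster together with a compatible set $F_\pi$ of edges among them. In a layer, the piece may be empty or disconnected. In a heavy cluster it must be nonempty and connected. A heavy piece has at most $2B/k\le B$ jobs, by Lemmas 2.1 and 4.1.

A job is either *bound* by a piece that contains it, or takes one of these *roles*:

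- *single*, allowed for every job;
- *centre*, allowed for heavy jobs;
- *pooled*, allowed for small jobs that are heavy or lie inside an exit;
- *guest of $\kappa$*, allowed if the job's size fits with that of every member of $A_\kappa$ and, for an exit container, the job lies inside $W_\kappa$.

A member of a hull container is a *host* of it if it is a centre. A member of an exit container $\kappa$ is a host of it if it is single, or if it is bound by a piece in which none of its partners meets $W_\kappa$.

**The program.** There are nonnegative variables $x_\pi$ for the pieces and $z_{j,\rho}$ for the allowed roles $\rho$ of $J_j$. We write $z_{j,\kappa}$ for the role "guest of $\kappa$". Put $m_j=\sum_{\pi\ni J_j}x_\pi$. Let $h_{j,\kappa}$ be the sum of the variables of those pieces and roles that make $J_j$ a host of $\kappa$. Set $\alpha_\pi=1$ for pieces of layers and $\alpha_\pi=5/6$ for heavy pieces. The program $(\mathrm{LP}_Q)$ maximizes
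$$\sum_\pi\alpha_\pi w(F_\pi)x_\pi+\sum_{j,\kappa}|I_j\cap W_\kappa|\,z_{j,\kappa}+\frac12\sum_j|I_j|\,z_{j,\mathrm{pooled}}$$
subject to the following constraints.

- (C1) $m_j+\sum_\rho z_{j,\rho}=1$ for every job.
- (C2) The variables of the pieces of each layer sum to $1$.
- (C3) $\sum_{j:\,t\in I_j}z_{j,\kappa}\le\sum_{J_a\in A_\kappa}h_{a,\kappa}$ for every container $\kappa$ and every start time $t$.
- (C4) $m_j\le1-1/k$ for every job, and $m_j\le1/3$ for every heavy job.

We call $|I_j\cap W_\kappa|$ the *credit* of $J_j$ as a guest of $\kappa$.

**Lemma 5.1.** *For fixed $k$, an optimal solution of $(\mathrm{LP}_Q)$ with polynomial support can be found in polynomial time.*

*Proof.* Only the pieces of layers are more than polynomially many. For a layer, cut the line at the endpoints of its hulls. The *bag* of a segment is the set of jobs of the layer whose hulls contain it. It has fewer than $2Q$ members.

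Create a node for each segment and each piece within its bag. Join nodes of consecutive segments if they agree on the jobs common to both bags and on the edges among those jobs. Every edge and every conflict appears in some bag. So the paths from the first segment to the last correspond to the pieces of the layer.

Whether a given job or edge belongs to the piece can be read from one node. The same holds for being a host at an exit $X$, since all partners that meet $X$ cover it. We can therefore replace the variables of the layer by a unit flow, solve the resulting program, and decompose the flow into paths. ∎

**Lemma 5.2.** *For some $Q$, the value of $(\mathrm{LP}_Q)$ is at least $\frac{13}{18}S^*-10L/k$.*

*Proof.* Take $Q$ and $F$ from Lemma 4.4. We construct four $0/1$ solutions of (C1)–(C3), called *plans*. At first, guests are attached to individual hosts. The guests attached to one host in one family form its *track*, and they are pairwise disjoint. Jobs not mentioned in a plan are single.

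*Plan 0.* In each layer, use the piece formed by the internal edges of $F$ and their jobs. In each heavy cluster, use the nontrivial components of the internal edges as pieces. Attach the lower job of each external edge to its upper job, in the family of its exit. The upper job is a host by Lemma 4.4. The value is at least $\frac56w(F)$.

*Plans 1, 2, 3.* Let $G$ be the union of the components of $F$ that contain an internal edge of a heavy cluster. Each such component consists of jobs of one heavy cluster and of leaves that lie inside exits. Apply Lemma 4.5 to $G$.

In plan $i$, treat $F\setminus G$ as in plan 0 and pool the jobs of $S\setminus S_i$. Every star of $G_i$ can be centred at a heavy job. Make that job a centre, and attach the leaves to it in its hull family. Each leaf has credit at least the weight of its edge. The three values sum to at least $3w(F\setminus G)+2w(G)\ge2w(F)$. No heavy job is bound in these plans.

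*From tracks to containers.* In each plan and each family, list the hosts with nonempty tracks in the sorted order of the family. Make the guests of the first $M$ hosts single. For $r>M$, assign the track of the $r$-th host to the container of the $(r-M)$-th host. That class precedes the class of the $r$-th host, so the guests fit with all its members. A container receives at most one track per host, so (C3) holds. By (3), each plan loses at most $L/k$.

*Mixing.* Combine the plans with weights $\frac13,\frac29,\frac29,\frac29$. Heavy jobs then have $m_j\le1/3$, and the value is at least
$$\Bigl(\frac13\cdot\frac56+\frac29\cdot2\Bigr)w(F)-\frac Lk=\frac{13}{18}w(F)-\frac Lk.$$
Finally, give weight $1-1/k$ to this solution and weight $1/k$ to the plan in which all jobs are single. This establishes (C4) and loses at most $L/k$ more. The claim follows from $\frac{13}{18}\cdot11+2<10$. ∎

### 5.2 Rounding

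Put $\Delta=M/k$. The random choices below are mutually independent.

**Algorithm 1: STAR-ROUND$(Q)$**

1. Solve $(\mathrm{LP}_Q)$.
2. In each layer, draw one piece $\pi$ with probability $x_\pi$. Bind its jobs and select its edges.
3. For $r=3n,3n-1,\dots,2n+1$, make one draw. The outcome is a heavy piece $\pi$ with probability $3x_\pi/r$, a lone heavy job $J_j$ with probability $(1-3m_j)/r$, and nothing otherwise. A heavy job is bound by $\pi$ if the first draw containing it is $\pi$. It stays unbound if it is first drawn alone or is never drawn. Select an edge of a drawn piece if neither of its jobs occurred in an earlier draw.
4. Draw for every job a *fallback role* $\rho$ with probability $z_{j,\rho}/(1-m_j)$. Unbound jobs take their fallback roles.
5. For each container $\kappa$, let $H_\kappa$ be its number of hosts, and provide $H_\kappa+\Delta$ colours. Scan its guests by start time. Give each guest a colour not used by a running guest, or *reject* it if there is none. Discard $\Delta$ colours and assign the others to distinct hosts. Select the edge between each remaining guest and its host if they intersect.
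6. Schedule the pooled jobs by Lemma 2.2. Schedule all other jobs by the components of the selected edges.

The probabilities in Step 3 are nonnegative by (C4), and they sum to at most $n/r<1$.

**Lemma 5.3.** *Job $J_j$ is bound by a given piece $\pi\ni J_j$ with probability $x_\pi$, and takes role $\rho$ with probability $z_{j,\rho}$. The edges selected in Steps 2 and 3 have expected weight at least $\sum_\pi\alpha_\pi w(F_\pi)x_\pi$.*

*Proof.* For layers, the claims about pieces are immediate. A heavy job occurs in draw $r$ with probability exactly $1/r$. It occurs in no earlier draw with probability $\prod_{i=r+1}^{3n}(1-1/i)=r/(3n)$. So it is bound by $\pi$ with probability $\sum_r\frac r{3n}\cdot\frac{3x_\pi}r=x_\pi$. The claim about roles follows by independence.

Two heavy jobs both avoid all draws before draw $r$ with probability at least
$$\prod_{i=r+1}^{3n}\Bigl(1-\frac2i\Bigr)=\frac{r(r-1)}{3n(3n-1)}.$$
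Hence an edge of $\pi$ is selected through $\pi$ with probability at least
$$\sum_{r=2n+1}^{3n}\frac{3x_\pi}r\cdot\frac{r(r-1)}{3n(3n-1)}=\frac{5n-1}{6n-2}\,x_\pi\ge\frac56\,x_\pi.\qquad∎$$

**Lemma 5.4.** *The probability that $J_j$ is a guest of $\kappa$ and is rejected is at most $z_{j,\kappa}/k$.*

*Proof.* Put $t=s_j$. Let $Z_a=1$ if $J_a$ is a guest of $\kappa$ running at $t$, let $Z_a=-1$ if it is a host of $\kappa$, and let $Z_a=0$ otherwise. Put $Z=\sum_aZ_a$. By (C3) and Lemma 5.3, $\mathbb EZ\le0$.

Call a job *relevant* if it belongs to $A_\kappa$, or if it runs at $t$ and its fallback role is "guest of $\kappa$". Relevance depends only on the fallback roles, and other jobs have $Z_a=0$. By (C4), a fallback role $\rho$ of $J_a$ has probability at most $kz_{a,\rho}$. So by (C3), the expected number $\mu$ of relevant jobs is at most $M+kM\le2kM$.

The Efron–Stein inequality [14] states that a function $Z$ of independent random choices satisfies
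$$\operatorname{Var}Z\le\frac12\sum_i\mathbb E\bigl(Z-Z^{(i)}\bigr)^2,$$
where $Z^{(i)}$ is obtained by redrawing the $i$-th choice. We bound the contributions of the three kinds of choices.

- Redrawing a fallback role changes $Z$ by at most $2$, and only if the job is relevant before or after. These choices contribute at most $4\mu$.
- Redrawing the piece of a layer changes $Z$ by at most $2Y$, where $Y$ counts the relevant jobs of the layer. Their hulls contain $t$ or $W_\kappa$, so $Y\le4Q$ by Lemma 4.3(a). Thus $(2Y)^2\le16QY$, and the layers contribute at most $8Q\mu$.
- Redrawing draw $r$ of Step 3 changes $Z_a$ only for jobs in the old or the new outcome. Indeed, $Z_a$ depends only on the fallback role of $J_a$ and the first outcome containing it. If $Y$ of these jobs are relevant, then $Y\le2B$ and $\mathbb EY\le2\mu/r$. Since $\sum_r1/r\le1/2$, these draws contribute at most $4B\mu$.

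Hence $\operatorname{Var}Z\le(4+8Q+4B)\mu\le32kBQM$. Since $\Delta-1\ge M/(2k)$, Chebyshev's inequality gives
$$\Pr[Z\ge\Delta-1]\le\frac{128k^3BQ}M=\frac1{k^2}.$$

If $J_j$ is rejected from $\kappa$, then its fallback role is "guest of $\kappa$" and $Z-Z_j\ge\Delta$. These two events are independent, and the second implies $Z\ge\Delta-1$. Their joint probability is at most $kz_{j,\kappa}/k^2$. ∎

**Theorem 5.5.** *For every fixed $\varepsilon>0$, there is a randomized polynomial-time algorithm that, for sizes in $(1/3,1]$, always returns a valid schedule and has expected cost at most $(23/18+\varepsilon)\mathrm{OPT}$.*

*Proof.* Let $k=\max\{4,\lceil40/\varepsilon\rceil\}$. Apply Lemma 4.1, run STAR-ROUND for all $k$ values of $Q$, and return the cheapest schedule. By Lemma 5.1 this takes polynomial time.

*Validity.* A guest has at most one selected edge, and its size fits with that of its host. A pooled job has no selected edge. The edges selected at a bound job in Steps 2 and 3 come from one piece. The guests given to a host within one container are disjoint. A centre is a host of only one container and has no further edges. Any other host receives guests only inside pairwise disjoint exits that its partners in its piece avoid. So the selected edges are compatible, and Lemma 2.1 applies.

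*Savings.* We compare the expected savings with the objective of $(\mathrm{LP}_Q)$. Lemma 5.3 accounts for its first term. The other two terms are the expected credit of the guests and half the expected length of the pooled jobs. There are four losses.

- Rejections lose expected credit at most $L/k$, by Lemma 5.4 and (C1).
- A colour of $\kappa$ carries credit at most $|W_\kappa|$. By (4), the discarded colours lose at most $5L/k$.
- The credit of the guests of a host $J_a$ exceeds the weight of their edges by at most $|\hat I_a\setminus I_a|$. By (2), this loses at most $2L/k$.
- The pooled set $R$ lies in heavy cells and exits, so $\mathit{span}(R)\le3L/P$. By Lemma 2.2, its savings are at least $\mathit{len}(R)/2-2L/k$.

For the value $Q$ of Lemma 5.2, the expected savings are therefore at least $\frac{13}{18}S^*-20L/k$. By (1), the expected cost is at most
$$\mathrm{OPT}+\frac5{18}S^*+\frac{20L}k\le\Bigl(\frac{23}{18}+\frac{40}k\Bigr)\mathrm{OPT}.\qquad∎$$

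**Corollary 5.6** (Laminar instances). *Suppose that the sizes lie in $(1/3,1]$ and any two job intervals are nested or disjoint. Then, for every fixed $\varepsilon>0$, the algorithm with $k=\max\{4,\lceil46/\varepsilon\rceil\}$ has expected cost at most $(1+\varepsilon)\mathrm{OPT}$.*

*Proof.* Every edge of a compatible set has a job contained in its partner, and this job has no other edge. So the set $G$ in the proof of Lemma 5.2 is already a forest of stars. Use a single plan with $G$ in place of $G_i$ and no pooling, mixed with the all-single plan as before. The value of $(\mathrm{LP}_Q)$ is then at least $S^*-13L/k$. The rounding loses at most $10L/k$, and (1) gives the claim. ∎

## 6 Concluding Remarks

Unless $\mathrm P=\mathrm{NP}$, arbitrary sizes rule out an approximation scheme for busy time already with two jobs per machine. The ratio $3/2$, however, can be lowered to $23/18+\varepsilon$ in expectation. The exact threshold remains open, and our two bounds are far apart.

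Apart from terms of order $L/k$, the algorithm loses only on machines that pair two jobs of the same heavy cell. Instances with many jobs of comparable length, such as those of Section 3, are therefore the place to look for improvements. The exponent of the running time grows rapidly with $1/\varepsilon$, and we do not know a practical algorithm with ratio below $3/2$.
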